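# Selecting Among Sampled Cuts: Tight Bounds for 1-Slack Training with Fresh Uniform Samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cutting-plane training of structural SVMs becomes affordable with kernels when each cut is built from a random sample. For precision $\gamma$, the analysis of Yu and Joachims asks for $O(B^2\lambda\gamma^{-2})$ examples per cut and $O(B^4\lambda\gamma^{-4})$ in total, where $B^2$ is the normalized regularization constant and $\lambda=\ln(B/\gamma)$. We determine how far these figures can be lowered by methods that draw fresh uniform samples, select among the resulting cuts by violation, and return a solution of the 1-slack quadratic program. For $B\ge1$ and small $\gamma$, the worst-case optimum is $\Theta(B\lambda\gamma^{-3/2})$ examples per cut, so selection beats the Monte Carlo exponent. The optimal totals are $\Theta(B^3\lambda\gamma^{-5/2})$ examples kept and, separately, $\Theta(B^3\lambda\gamma^{-3})$ examples drawn. The lower bounds allow adaptive sample sizes and any stopping rule. Selection can also do harm: a two-dimensional example shows that the published accuracy theorem for the linear time algorithm is false. We give a one-line repair.

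**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Structural SVMs, Cutting Planes, Sampling, Lower Bounds

## 1. INTRODUCTION

Structural SVMs are commonly trained by collecting linear lower bounds on the empirical risk, called cuts, and minimizing their regularized maximum [7]. With a kernel, an exact cut is an expansion over all $N$ training examples. Yu and Joachims [18] replace it by an expansion over $r$ sampled examples. They give a constant time and a linear time algorithm, each with an error bound of order $r^{-1/2}$ that does not involve $N$.

Their work also selects among sampled cuts in two places. The linear time algorithm redraws a cut until it is violated. The constant time algorithm, as run in their experiments, stops only after several consecutive cuts fail to be violated, which they report works better. Their analysis accounts for neither step.

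In this paper we show that selection changes the attainable rate, and we find its limit. We study methods that draw fresh uniform samples, select cuts by their violation, and return a solution of the 1-slack quadratic program (Algorithm 1). Table 1 gives their worst-case costs up to absolute constants. Keeping the most violated of many candidates makes the error fall like $r^{-2/3}$, up to a logarithm, and no method in the class does better.

| Resource | Guarantee in [18] | Optimum for Algorithm 1 |
|---|---|---|
| Examples per cut | $B^2\lambda\gamma^{-2}$ | $B\lambda\gamma^{-3/2}$ |
| Examples per cut, with at most $M$ candidates | | $B\lambda\gamma^{-3/2}+B\lambda^2\gamma^{-2}/\ln M$ |
| Examples in all added cuts | $B^4\lambda\gamma^{-4}$ | $B^3\lambda\gamma^{-5/2}$ |
| Examples in all candidates | $B^4\lambda\gamma^{-4}$ | $B^3\lambda\gamma^{-3}$ |

**Table 1: Costs for $B\ge1$, sufficiently small $\gamma$, $\lambda=\ln(B/\gamma)$ and $M\ge(B/\gamma)^{28}$. Each row is optimized separately.**

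We also refute Theorem 2 of [18]. At fixed precision and regularization, the linear time algorithm can require $r=\Omega(\ln N)$. This order suffices, and halving the threshold in its resampling loop removes the dependence on $N$.

## 2. STRUCTURAL SVMS

Let $(x_1,y_1),\dots,(x_N,y_N)$ be the training set, $\Delta$ the label loss, and $\delta\Psi_i(y)=\Psi(x_i,y_i)-\Psi(x_i,y)$. Assume $0\le\Delta\le\bar\Delta$ and $\|\delta\Psi_i(y)\|\le R$, with $\Delta(y_i,y)=0$ exactly when $y=y_i$. The training objective is
$$\tfrac12\|w\|^2+\frac CN\sum_i\max_y\,[\Delta(y_i,y)-w\cdot\delta\Psi_i(y)].$$
We substitute $w=\sqrt{C\bar\Delta}\,u$, divide by $C\bar\Delta$, and put $B=\sqrt{CR^2/\bar\Delta}$. Throughout, $B\ge1$.

OPTIMIZATION PROBLEM 1. (NORMALIZED PRIMAL)
$$\min_u\ J(u)=\tfrac12\|u\|^2+L(u),\qquad L(u)=\frac1N\sum_{i=1}^N\ell_i(u).$$

Each $\ell_i$ is a maximum of affine *pieces*, one per label. The correct label gives the zero piece. Every other piece has an offset in $(0,1]$ and a slope of norm at most $B$. Conversely, any finite lists of such pieces define a structural SVM: give each example its own correct label, and repeat pieces to fill the label set. We therefore specify training sets by their pieces.

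Let $u^*$ be the minimizer and $J^*=J(u^*)\le1$. By strong convexity,
$$\mathrm{err}(u):=J(u)-J^*\ge\tfrac12\|u-u^*\|^2.\tag{1}$$
We call $u$ *accurate* if $\mathrm{err}(u)\le\gamma$.

A cut is an affine function $h_t(u)=c_t+g_t\cdot u$ with $0\le c_t\le1$ and $\|g_t\|\le B$. A working set of cuts defines the following quadratic program (QP).

OPTIMIZATION PROBLEM 2. (1-SLACK QP)
$$D=\min_{u,\ \xi\ge0}\ \tfrac12\|u\|^2+\xi\qquad\text{s.t. } h_t(u)\le\xi\ \text{ for all }t.$$

Its solution has multipliers $\alpha_t\ge0$ with $\sum_t\alpha_t\le1$ and
$$u=-\sum_t\alpha_tg_t,\qquad \alpha_t>0\Rightarrow h_t(u)=\xi,\qquad \xi>0\Rightarrow\sum_t\alpha_t=1.\tag{2}$$
A cut is *active* if $\alpha_t>0$. The *violation* of a cut $h$ is $h(u)-\xi$. Since $D\le1$ and $J^*\le1$, all QP solutions and $u^*$ lie in $\mathcal B=\{\|u\|\le\sqrt2\}$. On this ball $0\le\ell_i\le3B$.

A *sample* $S$ is a list of $r$ independent uniform indices. We write $L_S$ for the mean of $\ell_i$ over $S$, and $J_S=\frac12\|\cdot\|^2+L_S$. The *sampled cut* at a query point $q$ is the mean over $S$ of the pieces that are maximal at $q$. It is at most $L_S$ everywhere and equals $L_S$ at $q$.

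The two algorithms of [18] query the current QP solution $u$ and have a tolerance $\epsilon$.

- **CONST** (their Algorithm 2) draws one sampled cut. It adds the cut if the violation exceeds $\epsilon$, and otherwise stops.
- **LIN** (their Algorithm 3) stops if $L(u)\le\xi+\epsilon$. Otherwise, let $a_i+g_i\cdot u$ be the maximal pieces and $I=\{i:a_i>0\}$. It draws $S$ uniformly from $I^r$ and forms the cut with offset $\frac1N\sum_ia_i$ and slope $\frac{|I|}{Nr}\sum_{i\in S}g_i$. It redraws until the violation exceeds $\epsilon$, and adds that cut.

## 3. RELATED WORKS

With exact cuts, $O(B^2/\gamma)$ iterations suffice [7, 16], and order $1/\gamma$ can be necessary [19]. Our Lemma 1 adapts the upper bound argument. Combined with the sample size of [18], it would give a total of $O(B^4\lambda\gamma^{-3})$ examples. Our hard instance starts from the classical maximum over coordinates [13, 19].

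Severyn and Moschitti [14] apply sampled cuts to tree kernels, and Joachims and Yu [8] approximate cuts with optimized basis vectors. Bertsimas and Li [2] analyze freshly sampled cuts for mixed-integer problems, with sample sizes of order $\gamma^{-2}$. Liang, Monteiro and Zhang [12] study the noise in a maximum of stochastic cuts and reduce it by averaging, building on [11]. To our knowledge, these works do not analyze selection among candidates or prove matching lower bounds.

Two methods outside our class give useful comparisons. Averaged stochastic subgradient descent needs only $O(B^2/\gamma)$ examples in total [9], so our lower bounds separate the whole class from it polynomially. Reusing a single sample of size $O(B^2/\gamma)$ for every cut also suffices [17]. Our cut size is of smaller order than this when $B^2\gamma\gg\lambda^2$.

Several ideas are borrowed. Sampled constraints control a quantile in scenario optimization [4]. Small tilts of a distribution act as a variance penalty in robust optimization [6, 10]. The change of measure in Lemma 2 is Cramér's [5]. Bounding the noise by the distance to the optimum follows [17]. A zero-sum list with one large positive entry, used in Section 6.3, is the standard extremal example for nonnegative $k$-sums [1].

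## 4. THE CUT SELECTION ALGORITHMS

### 4.1 A General Template

**Algorithm 1** Generic Sampled-Cut Method

1. Start with no cuts, $u=0$ and $\xi=0$.
2. Choose a query point $q\in\mathcal B$, integers $r,p\ge1$, and a threshold $\tau$.
3. Draw $p$ fresh independent samples of size $r$. Form their cuts at $q$, as in either CONST or LIN. These are the *candidates*.
4. Let $h$ be the first candidate with the largest value at $u$. If $h(u)>\tau$, add $h$ and solve the QP again.
5. Optionally delete inactive cuts.
6. Either go to step 2, or stop and return any QP solution computed so far.

The choices in steps 2, 5 and 6 may depend on the history and on the whole training set. The template contains CONST and LIN. It also covers the patient stopping rule and the removal of inactive cuts used in the experiments of [18].

### 4.2 Keeping the Most Violated Candidate

Our algorithm **BEST** fixes $r$ and $p$, uses cuts of the CONST form, and sets $q=u$ and $\tau=\xi+\epsilon$. It returns $u$ in the first round that adds no cut. For $p=1$ it is CONST.

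The intuition is that the QP tolerates an upward shift common to all cuts, but is sensitive to scatter between them. Samples deep in the upper tail of $L_S$ resemble samples from a distribution tilted by some $\theta$. Their scatter is about $1/(r\theta)$, while the tilt costs about $(B\theta)^2$ in the objective. These balance at $(B/r)^{2/3}$.

#### 4.2.1 Complexity per Iteration

Under the assumptions and bookkeeping of [18, §4.2.1], adding a cut costs $O(Nr)$ kernel evaluations, after which all values $\ell_i(u)$ are available. A candidate has value $L_S(u)$, so ranking candidates needs no further kernel evaluations.

The $p$ candidates need not be listed. Round each $\ell_i(u)$ down to a multiple of $\gamma/32$ and rank samples by their rounded sums. Convolution gives the laws of all partial sums. If the full sum has distribution function $G$, the winning sum has distribution function $G^p$. Draw it, and then draw the indices one at a time conditional on that sum.

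This takes $O(N)+\mathrm{poly}(r,B/\gamma,\ln p)$ real arithmetic operations. The selected candidate is within $\gamma/32$ of the best one, a loss that our analysis allows.

## 5. ANALYSIS OF THE ALGORITHMS

In this section $\gamma,\delta\in(0,1]$, and
$$\epsilon=\gamma/8,\qquad \bar T=8B^2/\epsilon^2,\qquad \Lambda=\ln\frac{128B}{\gamma\delta}.$$
Note that $\bar T+1\le e^{2\Lambda}/31$ and $e^{-\Lambda}\le\delta/128$.

We use two standard bounds [3] on the mean $\bar X$ of $r$ i.i.d. variables. The first is Chernoff's. If the variables lie in $[0,b]$, then
$$\exp\Big(-\frac{rt^2}{b(2m+t)}\Big)\tag{3}$$
bounds $\Pr(\bar X\ge m+t)$ when $EX\le m$, and bounds $\Pr(\bar X\le m-t)$ when $EX\ge m$. The second is Bernstein's. If the variables lie in $[-b,b]$ and have variance at most $v$, then $\Pr(\bar X\le EX-t)\le\exp(-rt^2/(2v+4bt/3))$.

### 5.1 Termination

LEMMA 1. *(i) Adding a cut with violation $V>0$ raises $D$ by at least $V^2/(8B^2)$. Hence CONST, LIN and BEST add at most $\bar T$ cuts.*

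*(ii) Suppose that $D\le D^\circ$ throughout, and that each added cut has violation at least $\max\{\gamma/8,\ D^\circ-D-\gamma\}$. Then at most $2312B^2/\gamma$ cuts are added.*

PROOF. By (2), $\bar h=\sum_t\alpha_th_t$ has slope $-u$ and value $\xi$ at $u$, and $\|u\|\le B$. Let the new cut $h$ have slope $g$. For $s\in[0,1]$, the new QP value is at least
$$\min_{u'}\big[\tfrac12\|u'\|^2+(1-s)\bar h(u')+sh(u')\big]=D+sV-\tfrac{s^2}2\|u+g\|^2\ge D+sV-2s^2B^2.$$
Since $V\le3B$, we may take $s=V/(4B^2)$. Together with $0\le D\le1$, this proves (i).

For (ii), put $G=D^\circ-D+\gamma\ge\gamma$. Then $V\ge\max\{\gamma/8,G-2\gamma\}\ge G/17$. By (i), each cut raises $1/G$ by at least $1/(2312B^2)$, and $1/G$ never exceeds $1/\gamma$. □

### 5.2 Accuracy of Solution

We begin with the two existing algorithms. Losses are nonnegative and have mean at most 1 at $u^*$, which saves a factor $B$ in the sample size.

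THEOREM 1. *If $r\ge900B\Lambda/\gamma^2$, then with probability at least $1-\delta$, CONST returns an accurate solution after adding $O(B^2/\gamma)$ cuts.*

PROOF. By (3) with $b=3B$ and $m\le3$, each of
$$L_S(u^*)\le L(u^*)+\gamma/4,\qquad L_S(u)\ge\min\{L(u),3\}-\gamma/4$$
fails in a given round with probability at most $e^{-3\Lambda}$. So with probability at least $1-\delta$, both hold in every round.

Evaluating the QP at $u^*$ then gives $D\le D^\circ:=J^*+\gamma/4$. Since $\xi\le1$, every candidate has violation at least $\min\{J(u)-D,2\}-\gamma/4$. At termination this gives $J(u)\le D+3\gamma/8\le J^*+\gamma$. In earlier rounds it gives violation at least $D^\circ-D-\gamma/2$, so Lemma 1(ii) applies. □

THEOREM 2. *If $r\ge72B(3\Lambda+\ln N)/\gamma^2$, then LIN returns an accurate solution with probability at least $1-\delta$. If its resampling loop instead accepts any violation above $\epsilon/2$, then $r\ge288B\Lambda/\gamma^2$ suffices.*

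PROOF. Fix an iteration in which LIN does not stop. Let $\eta=|I|/N$, and let $c$ be the offset of the cut. For $i\in I$ put $Y_i=\eta(1-a_i+\ell_i(u^*))\in[0,4B]$. The mean of $Y$ over $I$ is at most $\eta-c+L(u^*)\le2$, and a candidate satisfies $h(u^*)\le c-\eta+\bar Y$. By (3), before conditioning on acceptance,
$$\Pr\big(h(u^*)\ge L(u^*)+\gamma/2\big)\le e^{-r\gamma^2/(72B)}.$$

Next we bound the acceptance probability. Identify $I$ with a cyclic group, and shift all entries of a sample by a common element. The cuts of the $|I|$ shifts average to the exact cut, whose violation exceeds $\epsilon$. So at least one shift is accepted, and the acceptance probability is at least $1/N$.

For the relaxed loop, the violation has mean above $\epsilon$ and is at most $3B$. The acceptance probability is therefore at least $\epsilon/(6B)\ge e^{-\Lambda}$. By Lemma 1(i), at most $4\bar T$ cuts are added.

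In both cases, divide by the acceptance probability and take a union bound. With probability at least $1-\delta$ we get $D\le J^*+\gamma/2$ throughout. At termination, $J(u)\le D+\epsilon$. □

We now turn to BEST. Suppose that
$$r\ge2^{16}B\Lambda\gamma^{-3/2},\qquad\text{and put}\quad\theta=\frac{32\Lambda}{r\gamma}\le\frac{\sqrt\gamma}{2048B}.\tag{4}$$
Let $P$ be the uniform distribution on examples, and let $Q_u(i)\propto e^{\theta\ell_i(u)}$. Let $K(u)$ be the Kullback–Leibler divergence $\mathrm{KL}(Q_u\|P)$. We abbreviate
$$Q=Q_{u^*},\quad K=K(u^*),\quad X_i=\ell_i(u^*),\quad\mu=E_QX,\quad J^\circ=\tfrac12\|u^*\|^2+\mu.$$
The next lemma compares two rare events. Both probabilities carry the factor $e^{-rK}$, which the choice of $p$ will cancel.

LEMMA 2. *Under (4), $K\le12B\theta^2$, and a uniform sample $S$ satisfies:*

*(i) $\Pr\big(J_S(u^*)\ge J^\circ+\gamma/4\big)\le e^{-rK-8\Lambda}$.*

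*(ii) For each fixed $u$, $\Pr\big(J_S(u)\ge J^\circ-\gamma/16+s\gamma/2\big)\ge e^{-rK-3\Lambda}$, where $s=-1$ if $u$ is accurate and $s=1$ otherwise.*

PROOF. We have $0\le\theta X\le1/2$ and $E_PX\le1$. Hence $Q\le2P$, and
$$\sum_i|Q(i)-P(i)|\le E_P\big|e^{\theta X}-E_Pe^{\theta X}\big|\le2E_P(e^{\theta X}-1)\le4\theta.\tag{5}$$
By Jensen's inequality, $K=\theta\mu-\ln E_Pe^{\theta X}\le\theta(\mu-E_PX)\le12B\theta^2$.

The probabilities of a sample under the two product measures are related by
$$P(S)=Q(S)\exp\big(-rK-r\theta(\bar X-\mu)\big).\tag{6}$$
Since $r\theta\gamma=32\Lambda$, part (i) follows.

For (ii), put $\rho=\max\{\mathrm{err}(u),\gamma\}$ and $W_i=\ell_i(u)-\ell_i(u^*)$. By (1), $|W_i|\le b:=B\sqrt{2\rho}$. By (4) and (5), $|E_QW-E_PW|\le4\theta b\le\rho/4$. Since the losses are nonnegative,
$$E_QW^2\le2b\,E_P|W|\le2b\,(L(u)+L(u^*))\le2b(2+\rho).$$
Bernstein's inequality now gives
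$$Q(\bar W\le E_QW-\rho/4)\le\exp\Big(-\frac{r\rho^2}{16b(8+5\rho)}\Big)\le\exp\Big(-\frac{r\gamma^{3/2}}{300B}\Big)\le e^{-\Lambda}.$$
The middle step uses that $\rho^{3/2}/(8+5\rho)$ is increasing.

Lemma 5 in the appendix gives $Q(|\bar X-\mu|\le\gamma/16)\ge\gamma/(64B)\ge2e^{-\Lambda}$. So the event
$$A=\{\,|\bar X-\mu|\le\gamma/16\ \text{ and }\ \bar W\ge E_PW-\rho/2\,\}$$
has $Q(A)\ge e^{-\Lambda}$. By (6), $P(A)\ge e^{-rK-3\Lambda}$. On $A$,
$$J_S(u)=J_S(u^*)+\mathrm{err}(u)+\bar W-E_PW\ge J^\circ-\gamma/16+\mathrm{err}(u)-\rho/2,$$
and $\mathrm{err}(u)-\rho/2\ge s\gamma/2$. □

THEOREM 3. *Assume (4), and let $rK+4\Lambda\le\ln p\le rK+5\Lambda$. With probability at least $1-\delta$, BEST returns an accurate solution after adding $O(B^2/\gamma)$ cuts. This remains true if each selected candidate is only within $\gamma/32$ of the best one. The number of candidates is at most*
$$\exp\big(7\Lambda+12288\,B\Lambda^2/(r\gamma^2)\big).$$

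PROOF. There are at most $e^{2\Lambda}$ rounds, and hence at most $e^{rK+7\Lambda}$ candidates. The bound on $K$ gives the last claim.

By Lemma 2(i), except with probability $e^{-\Lambda}$, every sample has $J_S(u^*)\le D^\circ:=J^\circ+\gamma/4$. Then $D\le D^\circ$ throughout.

Except with probability $e^{2\Lambda}\exp(-e^\Lambda)\le e^{-\Lambda}$, every round also contains a sample in the event of Lemma 2(ii) for the current $u$. The selected cut then has violation
$$J_S(u)-D\ge D^\circ-D-11\gamma/32+s\gamma/2.$$
If $u$ is not accurate, this is at least $5\gamma/32>\epsilon$, so BEST continues. In all cases it is at least $D^\circ-D-\gamma$, so Lemma 1(ii) applies. □

The accuracy claim also holds for CONST with the rule of stopping after $p$ consecutive failures. To see this, draw $p$ samples in advance for each QP solution and use the same two events.

The value of $p$ depends on the training set through $K$. Lemma 7 in the appendix computes a valid $p$ from a solution of error at most $\min\{2\gamma,1\}$. Starting from $u=0$, we can therefore run BEST at precisions that halve from a value in $[1/2,1]$ down to $\gamma$, splitting $\delta$ evenly among the runs. The costs form a geometric series. For constant $\delta$ and small $\gamma$, Section 4.2.1 then gives $O(NB^3\lambda\gamma^{-5/2})$ kernel evaluations in all.

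## 6. LOWER BOUNDS

### 6.1 A Hard Training Set

In Sections 6.1 and 6.2, $\gamma$ is smaller than a suitable absolute constant $\gamma_0$. Put
$$d=\lfloor B^2/(32\gamma)\rfloor,\qquad\beta=B/2,\qquad H=\lceil B\rceil+1.$$
Then $d\ge B^2/(64\gamma)$ and $\ln d\ge\lambda/2$. Let $N$ be any multiple of $H$. A fraction $1/H$ of the examples have $\chi_i=H$, and the rest have $\chi_i=0$.

Write $u=(y,z)\in\mathbb R\times\mathbb R^d$. The nonzero pieces of example $i$ are
$$\tfrac12+s(4\gamma-\beta z_k)+\tfrac18(j\chi_i-2)y,\qquad 1\le k\le d,\quad s=\pm1,\quad j\in\{0,1\}.$$
They have offsets in $(0,1]$ and slopes of norm at most $B$. On $\mathcal B$ their maximum is positive, so
$$J(y,z)=\tfrac12+\tfrac12y^2-\tfrac14y+\tfrac18\max\{y,0\}+F(z),\qquad F(z)=\tfrac12\|z\|^2+\max_k|4\gamma-\beta z_k|.$$

Ties are broken toward $j=0$, and by a fixed order on $(k,s)$. At any query point, all examples then choose the same $(k,s)$. The CONST and LIN forms of a cut therefore coincide, and equal
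$$h(y,z)=\tfrac12+s(4\gamma-\beta z_k)+\tfrac18(X-2)y.$$
We call $(k,s)$ the *type* of the cut and $X$ its *height*. The height is the sample mean of $\chi_i$ if the query has $y>0$, and is 0 otherwise. By (2), every QP solution satisfies
$$y=\tfrac18\sum_t\alpha_t(2-X_t),\qquad z_k=\beta\sum_{t:\,k_t=k}s_t\alpha_t.\tag{7}$$
Finally, define
$$\Phi(x)=\min_y\big[\tfrac12+\tfrac12y^2+\tfrac18(x-2)y\big]=\tfrac12-\tfrac1{128}(2-x)^2.$$

We first show that a high cut leaves a permanent trace, even if it is later deleted.

LEMMA 3. *Let $x'<2$. Once a cut of height at least $x'$ has been added, every subsequent QP solution either has an active cut of height at least $x'$, or has $D\ge\Phi(x')-4\gamma$.*

PROOF. The value $D$ never decreases, and active cuts are not deleted. By induction, it suffices to treat a working set that contains a cut $h$ of height at least $x'$, while all active cuts have height below $x'$.

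By (7), $y\ge0$, with $y>0$ if any cut is active. Let $h$ have type $(k,s)$. An active cut of the same type would be strictly below $h$ at $u$, which is impossible. So (7) gives $sz_k\le0$. Hence $\xi\ge h(u)\ge\frac12-4\gamma+\frac18(x'-2)y$, and $D\ge\Phi(x')-4\gamma$. □

Put $\omega=1400\gamma$. A *level* is a multiple $v$ of $\gamma$ with $|v-1|\le17\sqrt\gamma$. There are at most $d$ levels.

LEMMA 4. *If a QP solution is accurate, then for some level $v$, at least $d$ of the cuts added so far have height at least $v$, and none has height at least $v+\omega$.*

PROOF. The point with $y=1/8$ and all $z_k=4\gamma/\beta$ has $F(z)\le\gamma$. Comparing with it shows that an accurate solution satisfies
$$\tfrac12(y-\tfrac18)^2+F(z)\le2\gamma.$$
In particular, $|4\gamma-\beta z_k|\le2\gamma$, and so $z_k>0$, for every $k$. By (7), at least $d$ cuts are active.

Every cut is positive at this point, so $\sum_t\alpha_t=1$. Thus $x:=2-8y$ equals $\sum_t\alpha_tX_t$, and $|x-1|\le16\sqrt\gamma$. Active cuts have equal values, so their heights differ by at most $32\gamma/y\le512\gamma$. They are therefore all within $512\gamma$ of $x$. Moreover,
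$$D=\tfrac12\|u\|^2+\sum_t\alpha_th_t(u)\le\Phi(x)+F(z)\le\Phi(x)+2\gamma.$$

Take $x'=x+800\gamma\le3/2$. No active cut reaches height $x'$, and
$$\Phi(x')-\Phi(x)=(x'-x)(4-x-x')/128>6\gamma.$$
By Lemma 3, no cut of height at least $x'$ was ever added. Now round $x-512\gamma$ down to a multiple $v$ of $\gamma$. □

### 6.2 Number and Size of Cuts

Accuracy thus requires $d$ cuts to land in a narrow window, with none landing above it. Small samples are unlikely to achieve this.

THEOREM 4. *There are absolute constants $c,\gamma_0>0$ such that the following holds for $B\ge1$, $\gamma\le\gamma_0$ and $B^2/\gamma\le M\le\infty$. Put*
$$r_0=cB\max\Big\{\frac{\lambda}{\gamma^{3/2}},\ \frac{\lambda^2}{\gamma^2\ln M}\Big\}.$$
*Run any instance of Algorithm 1 on the training set of Section 6.1. With probability at least $9/10$, every accurate QP solution obtained within $M$ candidates is preceded by at least $B^2/(128\gamma)$ added cuts of sample size greater than $r_0$.*

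PROOF. Fix a level $v$, and let $t=\max\{v-1,0\}$. Call an added cut a *hit* if its height is at least $v$, and an *overshoot* if its height is at least $v+\omega$. For a round with sample size $r$, put $m=r/H\le r/B$. Call the round *risky* if
$$3m\omega(t+2\omega)\le\lambda/4.$$

*Risky rounds.* By Lemma 6 in the appendix, the height of one candidate in a risky round satisfies
$$\Pr(X\ge v+\omega)\ge\pi\Pr(X\ge v),\qquad\pi=1/(27\sqrt d).\tag{8}$$
This is trivial if the query has $y\le0$. The function $a\mapsto1-(1-a)^p$ is increasing and concave and vanishes at 0. So (8) also holds for the largest of $p$ heights.

Suppose that no overshoot has occurred so far. Then the current QP solution has $y\ge0$ by (7). If $y=0$, all candidates have the same value at $u$, and the first is added or discarded regardless of its height. If $y>0$, the highest candidate is selected, and it is added exactly when its height exceeds a predetermined number. When that number is at least $v+\omega$, every hit is an overshoot. When it is smaller, a selected candidate of height at least $v+\omega$ is always added.

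In each case, given the history, a hit in this round is an overshoot with probability at least $\pi$. Conditioning on successive risky hits, the probability that $\lceil d/2\rceil$ of them occur without any overshoot is at most $(1-\pi)^{d/2}\le e^{-\sqrt d/54}$.

*Other rounds with $r\le r_0$.* We have $t+2\omega\le18\sqrt\gamma$. So for small $c$, every round with $m\le c\lambda\gamma^{-3/2}$ is risky. The remaining rounds arise only for finite $M$, and they have
$$m\le c\lambda^2/(\gamma^2\ln M)\le2c\lambda/\gamma^2.$$
For small $c$ this gives $6m\omega^2\le\lambda/8$. If the round is not risky, it follows that $m\omega t>\lambda/24$. Hence, again for small $c$,
$$mt^2=\frac{(m\omega t)^2}{m\omega^2}\ge\frac{\ln M}{24^2\cdot1400^2\,c}\ge9\ln M.$$
By (3), a candidate in such a round reaches height $v=1+t$ with probability at most $e^{-mt^2/3}\le M^{-3}$. The probability of any such hit within $M$ candidates is at most $M^{-2}\le d^{-2}$.

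Summed over all levels, the two failure probabilities total at most $de^{-\sqrt d/54}+1/d\le1/10$. Outside these events, consider an accurate solution and the level given by Lemma 4. At least $d/2$ of its hits must come from rounds with $r>r_0$. □

Say that a budget for a resource *suffices* if, on every training set, some instance of Algorithm 1 returns an accurate solution within that budget with probability at least $1/2$.

COROLLARY 1. *For $B\ge1$, $\gamma\le\gamma_0$ and $M\ge(B/\gamma)^{28}$, the least sufficient budgets are those in the last column of Table 1, up to absolute constant factors.*

PROOF. For the upper bounds take $\delta=1/2$, so that $\Lambda\le2\lambda$. Theorem 3 with the least $r$ allowed by (4) gives rows 1 and 3. If in addition $r\ge24576B\Lambda^2/(\gamma^2\ln M)$, there are at most $M$ candidates, which gives row 2. Theorem 1 gives row 4.

Theorem 4 gives the lower bound in row 2, and with $M=\infty$ those in rows 1 and 3. For row 4, apply it with $M=\lceil(B/\gamma)^4\rceil$, so that $r_0\ge cB\lambda/(5\gamma^2)$. Except with probability $1/10$, an accurate run draws either more than $M$ candidates or at least $r_0B^2/(128\gamma)$ examples. Both quantities are $\Omega(B^3\lambda\gamma^{-3})$. □

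In particular, a method that draws only polynomially many candidates in $B/\gamma$ needs cuts of size $\Omega(B\lambda\gamma^{-2})$. So the sample size in Theorem 1 is optimal for CONST at constant $\delta$, including the logarithm.

### 6.3 A Counterexample for the Linear Time Algorithm

Here we return to the units of [18], for both the objective and $\epsilon$. With $C=1$ and $\bar\Delta=R=9$, Theorem 2 of [18] states that, with probability at least $1-\delta$, the output of LIN is suboptimal by at most
$$\epsilon+54\sqrt{\ln\big(5832/(\epsilon^2\delta)\big)/r}.\tag{9}$$
Its proof treats the indices of an added cut as independent. After the resampling loop they are not.

THEOREM 5. *Let $0<\epsilon\le1/10$, $n=\lceil16/\epsilon\rceil$ and $r\ge1$. Let $N\ge100r(n+1)^{r+1}$ be a multiple of $n+1$. There is a training set of size $N$ with two features, $C=1$ and $\bar\Delta=R=9$, whose optimal objective is at most $5/8$, and on which LIN returns objective at least $1$ with probability at least $0.99$.*

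PROOF. Put $\nu=\epsilon/(4rN)$. A fraction $1/(n+1)$ of the examples are *steep*, with $\sigma_i=1$ and $\kappa_i=0$. The others have $\sigma_i=-1/n$. All but one of those have $\kappa_i=-r\nu$. For the remaining *stray* example, choose $\kappa_i$ so that $\sum_i\kappa_i=0$. Then $\sum_i\sigma_i=0$ and $|\kappa_i|\le\epsilon/4$.

Define $t_0=0$ and, while $t_j<1$,
$$t_{j+1}=t_j+\frac{\epsilon+\nu(1-t_j)^2}{4+2\nu(1-t_j)}.$$
The steps lie in $[\epsilon/5,\epsilon/3]$. So the first index $k$ with $t_k\ge1$ satisfies $k\le n+1$ and $t_k<2$.

Write $w=(x,y)$, and let $\varphi_j(y)=(1-y)^2-(y-t_j)^2$, which is affine in $y$. Example $i$ has the pieces $0$, $9(1-x)$, and
$$A_{ij}(x,y)=\epsilon+4\sigma_i(2-t_j+t_jx-y)+\kappa_ix+\nu\varphi_j(y),\qquad0\le j<k.$$
Each $A_{ij}$ has an offset in $[\epsilon/2,9)$ and a slope of norm below 9. For $0\le y\le2$,
$$A_{ij}(1,y)=\epsilon+4\sigma_i(2-y)+\kappa_i+\nu\varphi_j(y)\ge\epsilon/4+\nu\varphi_j(y).\tag{10}$$

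At $w=0$ every example chooses $9(1-x)$. This is the first cut, and it leads to $w=(1,t_0)$ and $\xi=0$.

Suppose that $w=(1,t_j)$ and $\xi=0$ for some $j<k$. By (10), $A_{ij}$ is the unique maximal piece of example $i$. So $I$ contains all examples, and the empirical risk is $\epsilon+\nu(1-t_j)^2>\epsilon$. LIN therefore continues. Its offset is exact, so a candidate with sample means $\bar\sigma$ and $\bar\kappa$ equals
$$\epsilon+4\bar\sigma(t_jx-y)+\bar\kappa x+\nu\varphi_j(y).$$
It is accepted exactly when $\bar\kappa+\nu(1-t_j)^2>0$.

A sample consisting only of steep examples is accepted. Any other sample that misses the stray has $\bar\kappa\le-\nu$ and is rejected. Hence, except with probability $(r/N)(n+1)^r$, the added cut is
$$h_j(x,y)=\epsilon+4(t_jx-y)+\nu\varphi_j(y).$$

The function $h_j(1,\cdot)$ is decreasing and vanishes at $t_{j+1}$. So all cuts added so far are nonpositive at $(1,t_{j+1})$. Also,
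$$(1,t_{j+1})=\alpha\,(9,0)+\alpha'\,\big(-4t_j,\ 4+2\nu(1-t_j)\big)$$
with $0\le\alpha'\le1/2$ and $0\le\alpha\le1/3$. These are the optimality conditions of the QP. The next solution is therefore $w=(1,t_{j+1})$ with $\xi=0$.

By a union bound, LIN reaches $(1,t_k)$ with probability at least $0.99$. There $\max_j\varphi_j(t_k)\in(-1,0)$, so by (10) the empirical risk equals $\epsilon+\nu\max_j\varphi_j(t_k)<\epsilon$. LIN stops, with objective at least $\frac12(1+t_k^2)\ge1$. The objective at $(1,0)$ is $\frac12+\epsilon+\nu\le5/8$. □

For $\epsilon=1/10$, $\delta=1/2$ and $r=10^6$, the bound (9) is below $0.31$, while the actual gap is at least $3/8$ with probability $0.99$. In normalized units, Theorems 2 and 5 show that for $B=3$ and any fixed $\gamma<1/24$, the worst-case sample size of LIN on at most $N$ examples is $\Theta(\ln N)$. The example is tuned to $\epsilon$ and needs a very large $N$, so it does not bear on the experiments of [18].

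## 7. CONCLUSIONS

We determined, up to constants, the worst-case sampling costs of 1-slack training with fresh uniform samples and selection by violation. Selection lowers the exponent of $1/\gamma$ from 2 to 3/2 for the size of a cut, and from 3 to 5/2 for the total size of the added cuts. It cannot lower the exponent 3 for the number of examples drawn. The resampling loop of the linear time algorithm needs a margin in its threshold for its guarantee to be independent of $N$.

The lower bounds concern Algorithm 1. They do not cover importance sampling, reuse of samples, or outputs formed by averaging or line search. Both constructions use many labels, and we do not know whether the same bounds hold for binary classification. The constants are large and have not been optimized.

## APPENDIX

LEMMA 5. *Let $\bar X$ be the mean of $r$ i.i.d. variables in $[0,b]$ with expectation $\mu$. If $4b/r\le x\le b$, then $\Pr(|\bar X-\mu|\le x)\ge3x/(4b)$.*

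PROOF. Let $\sigma\le b/2$ be the standard deviation. If $r\ge b^2/x^2$ or $\sigma\sqrt r\le2b$, Chebyshev's inequality gives probability at least $3/4$.

Otherwise $a=b/(\sigma\sqrt r)$ lies in $[2x/b,1/2]$. By the Berry–Esseen theorem [15], the distribution function of the standardized sum is within $0.56\,E|X-\mu|^3/(\sigma^3\sqrt r)\le0.56a$ of that of a standard normal variable $Z$. By concavity, $\Pr(|Z|\le4a)\ge2a\Pr(|Z|\le2)\ge1.9a$. Hence
$$\Pr(|\bar X-\mu|\le4b/r)\ge1.9a-1.12a\ge3x/(4b).\qquad\square$$

LEMMA 6. *Let $H\ge2$, $Z\sim\mathrm{Bin}(r,1/H)$, $m=r/H$ and $X=Z/m$. Suppose that $t\ge0$, $\omega>0$, $0<v\le1+t$ and $t':=t+2\omega\le1/2$. Then*
$$\Pr(X\ge v)\le27e^{3m\omega t'}\Pr(X\ge v+\omega).$$

PROOF. Put $j=\lceil mv\rceil\ge1$ and $j+n=\lceil m(v+\omega)\rceil$. If $n=0$, the two events coincide. Otherwise $m(v+\omega)>1$, so $1/m\le3/2$. Also $n\le m\omega+1$.

For $1\le i\le j+2n-1$ we have $i\le m(1+t')+1$. Hence $r-i+1\ge m(H-1-t')>0$, and
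$$\frac{\Pr(Z=i-1)}{\Pr(Z=i)}=\frac{i(H-1)}{r-i+1}\le\frac{1+t'+1/m}{1-t'}\le e^{3t'+1/m}.$$
For $j\le i<j+n$, multiplying $n$ such ratios gives
$$\Pr(Z=i)\le e^{3m\omega t'+13/4}\Pr(Z=i+n).$$
Sum over these $i$, add $\Pr(Z\ge j+n)$, and use $1+e^{13/4}<27$. □

LEMMA 7. *Assume (4). If $u'\in\mathcal B$ and $\mathrm{err}(u')\le\min\{2\gamma,1\}$, then $p=\lceil\exp(rK(u')+9\Lambda/2)\rceil$ satisfies the hypothesis of Theorem 3.*

PROOF. Put $W_i=\ell_i(u')-\ell_i(u^*)$, so that $|W_i|\le2B\sqrt\gamma$ by (1). For $s\in[0,1]$, let $X^s=X+sW$, $Q_s\propto e^{\theta X^s}$ and $K_s=\mathrm{KL}(Q_s\|P)$. Differentiation gives $dK_s/ds=\theta^2\,\mathrm{Cov}_{Q_s}(X^s,W)$.

We have $X^s\ge0$, $Q_s\le2P$ and $E_PX^s\le2$. So the covariance has absolute value at most $2\max_i|W_i|\cdot E_{Q_s}X^s\le16B\sqrt\gamma$. Therefore
$$r\,|K(u')-K|\le16r\theta^2B\sqrt\gamma\le\Lambda/4.$$
Rounding up adds at most $\ln2\le\Lambda/4$ to $\ln p$. □
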